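# Tightness of the $k$-median relaxation for overlapping clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard linear program (LP) for $k$-median clustering recovers well-separated clusters. Whether it also solves the problem when the clusters overlap, or when there are none, has been asked as an open question. We answer it for a fixed number of centers and a growing sample. For every overlapping model with a nondegenerate optimum, the LP has no integral optimal solution with probability bounded away from zero. For a mixture of standard Gaussians at separation $\Delta$, we prove matching bounds $\exp(-\Delta^2/4\pm O(\Delta))$ on this probability. The LP thus solves most such instances at a separation that does not grow with the sample size. For a single standard Gaussian in $\mathbb R^d$, the LP has a constant gap with probability tending to one when $k,d\ge3$, and also when $k=2$ and $d$ is large.

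## 1 Introduction

Given points $X_1,\dots,X_n\in\mathbb R^d$, we consider the relaxation

$$
\mathrm{LP}_n:=\min_{y,z}\ \frac1n\sum_{i,j}|X_i-X_j|\,z_{ij}
\quad\text{s.t.}\quad \sum_j z_{ij}=1,\quad 0\le z_{ij}\le y_j,\quad \sum_j y_j=k. \tag{1}
$$

Restricting $y$ and $z$ to be binary gives the $k$-median problem, whose value we denote by $\mathrm{IP}_n$. The relaxation is *tight* if $\mathrm{LP}_n=\mathrm{IP}_n$.

Existing proofs of tightness on random data show that (1) returns a planted partition. Once the clusters overlap, the planted partition is no longer optimal and these proofs do not apply. Yet Awasthi et al. (2015) observed integral solutions well beyond the range of exact recovery. Bandeira (2016) asks whether tightness holds for models with no cluster structure. Del Pia and Ma (2023) pose the question for intersecting balls and subgaussian mixtures, and point out that no theory for the LP exists there. The common question is:

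> *Does the $k$-median LP remain tight with high probability when the clusters are not separated?*

We show that it does not, and we determine how often it fails on Gaussian mixtures. Throughout, the points are i.i.d., $k,d\ge2$ are fixed, and $n\to\infty$.

- **Any overlap causes failures.** Under a standard nondegeneracy condition, the failure probability stays bounded away from zero (Theorem 4.1). This covers unit balls with an arbitrarily thin intersection (Corollary 4.1).
- **Failures on Gaussian mixtures are rare.** Their probability is $\exp(-\Delta^2/4\pm O(\Delta))$ (Theorem 4.2). To leading exponential order, this is the square of the fraction of points that the best classifier mislabels.
- **Structureless data can cause failure almost surely.** A single Gaussian produces a gap that does not vanish with $n$ (Theorem 4.3).

Our approach is to examine (1) at the scale $n^{-1/d}$, where each center has only a few candidate positions. At this scale, averaging over the sample turns the nonsmooth assignment cost into a quadratic, in which the interaction between centers is explicit.

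## 2 Related Work

**Exact Recovery by Linear Programming.** Nellore and Ward (2015) introduced the stochastic ball model for the squared-distance version of (1), and Awasthi et al. (2015) studied (1) itself. Del Pia and Ma (2023) corrected the latter analysis. They proved recovery of unit balls at center distance above $3.29$, above $2+O(\sqrt{k\log d/d})$, and above $2$ for radially decreasing densities. All of these results require disjoint supports.

**Relaxations of $k$-Means.** Recovery guarantees are known for the semidefinite relaxation (Iguchi et al., 2017; Li et al., 2020) and for linear relaxations (De Rosa and Khajavirad, 2022). For overlapping mixtures, Mixon et al. (2017) and Fei and Chen (2018) bound the distance between the semidefinite solution and the planted one. Such bounds do not decide whether a relaxation is tight.

**Random Instances Without Clusters.** Ahn et al. (1988) found a small constant relative gap for uniform points in a square when $k$ grows with $n$. Their fractional solution spreads the centers evenly over the square. Theorem 4.3 starts from the analogous average over rotations, but keeps $k$ fixed.

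**Asymptotics of Empirical Centers.** Pollard (1982) derived a second-order expansion of the $k$-means cost that includes integrals over Voronoi facets. Lemma 4.1 is its $k$-median counterpart, and Assumption 4.2 is the analogue of his conditions. Our fractional solutions resemble the frustrated configurations that defeat local relaxations of graphical models (Wainwright and Jordan, 2008).

## 3 Preliminaries

**Notation.** The points have law $\mu$ with density $f$, and $\mu_n$ is their empirical measure. We write $P$ and $P_n$ for integration against $\mu$ and $\mu_n$. The unit mass at $c$ is $[c]$, and $B(c,r)$ is a closed ball. We set $\varepsilon:=n^{-1/d}$, so that $n\varepsilon^2\ge1$ and $n\varepsilon\to\infty$.

**Fractional Solutions.** For a compactly supported measure $y$ of mass $k$, let

$$
\phi(x,y):=\min\Big\{\int|x-c|\,dz(c):\ 0\le z\le y,\ z(\mathbb R^d)=1\Big\}.
$$

This function is convex in $y$. Put $\Phi(y):=P\phi(\cdot,y)$ and $\Phi_n(y):=P_n\phi(\cdot,y)$. Then $\mathrm{LP}_n$ is the minimum of $\Phi_n$ over measures supported on the sample.

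We identify a tuple $c=(c_1,\dots,c_k)$ with $\sum_a[c_a]$, so that $\phi(x,c)=\min_a|x-c_a|$. The minimum of $\Phi$ over all tuples is $\Phi^*$.

**Voronoi Geometry.** Fix a tuple of distinct centers. Let $V_a$ be the Voronoi cells, $\Gamma_{ab}:=V_a\cap V_b$ the facets, and $e_a(x):=(x-c_a)/|x-c_a|$. Let $d_1(x)\le d_2(x)$ be the two smallest distances from $x$ to the centers, and put $\operatorname{gap}:=d_2-d_1$. Each facet carries the measure

$$
d\omega_{ab}:=\frac{f}{|e_a-e_b|}\,d\mathcal H^{d-1},
$$

where $\mathcal H^{d-1}$ is surface measure. Define $g(x):=(-e_a(x)\mathbf 1_{V_a}(x))_{a\le k}\in\mathbb R^{kd}$, which has norm one almost everywhere. For a Borel set $A$, define a symmetric matrix $M^A$ by

$$
u^\top M^Au:=\sum_a\int_{V_a\cap A}\frac{|u_a|^2-\langle e_a,u_a\rangle^2}{|x-c_a|}\,d\mu
-\sum_{a<b}\int_{\Gamma_{ab}\cap A}\big(\langle e_a,u_a\rangle-\langle e_b,u_b\rangle\big)^2d\omega_{ab}. \tag{2}
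$$

We omit the superscript when $A=\mathbb R^d$.

## 4 Gaps & Tightness

### 4.1 Challenges and High-Level Ideas

With overlap, the optimal centers are not known in advance, and a small move of a center reassigns many points. Moreover, tightness is an exact property. It does not follow from the convergence of $\mathrm{LP}_n$ and $\mathrm{IP}_n$ to a common limit.

Suppose that two adjacent centers each have two almost equally good candidates, and give all four candidates weight $1/2$. This solution is an average of two integral solutions in two different ways, one for each pairing of the candidates. The LP lets every data point use the pairing it prefers. If points on different parts of the common facet prefer different pairings, the fractional solution beats every integral one.

The gain is governed by the weight of the facet. Each of the two centers must be tied to within this gain, which is why the overlap enters the failure probability squared. For the converse, we show that on Gaussian mixtures a failure essentially requires two such ties. All proofs are in the appendix.

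### 4.2 Technical Assumptions

**Assumption 4.1.** For some $C$, the density satisfies $f(x)\le C(1+|x|)^{-d-2}$.

**Assumption 4.2.** Up to relabeling, a unique tuple $c^*$ attains $\Phi^*$. The density is continuous at $\mathcal H^{d-1}$-almost every point of the facets of $c^*$, and $M\succ0$ at $c^*$.

**Assumption 4.3.** The density is bounded away from zero near each $c_a^*$. It is also bounded away from zero near some relative interior point of a $(d-1)$-dimensional facet, which we label $\Gamma_{12}$.

The last condition is what we mean by overlap.

### 4.3 The Local Model

The first lemma describes the population cost near a tuple. The second transfers this description to the sample.

**Lemma 4.1.** *Let Assumption 4.1 hold, and let $c$ be a tuple of $k\ge1$ distinct centers. Suppose that $f\mathbf 1_A$ is continuous at almost every point of the facets. Then, as $u\to0$,*

$$
P\big[(\phi(\cdot,c+u)-\phi(\cdot,c))\mathbf 1_A\big]=\langle P(g\mathbf 1_A),u\rangle+\tfrac12u^\top M^Au+o(|u|^2).
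$$

*Moreover, $\mu\{\operatorname{gap}\le t\}=O(t)$ as $t\to0$. If the continuity condition holds for $A=\mathbb R^d$, then $\mu\{\operatorname{gap}\le t\}/t\to2\sum_{a<b}\omega_{ab}(\Gamma_{ab})$.*

**Lemma 4.2.** *In the setting of Lemma 4.1, put $\zeta^A:=\varepsilon^{-1}P_n(g\mathbf 1_A)$. For each fixed $R$, uniformly over $|u|\le R$,*

$$
\varepsilon^{-2}P_n\big[(\phi(\cdot,c+\varepsilon u)-\phi(\cdot,c))\mathbf 1_A\big]=\langle\zeta^A,u\rangle+\tfrac12u^\top M^Au+o_{\mathbb P}(1).
$$

### 4.4 General Overlapping Models

For unit vectors $v_0,w_0$, we measure the disagreement along the facet $\Gamma_{12}$ of $c^*$ by

$$
\tau:=\min_{\pm}\int_{\Gamma_{12}}\big(\pm\langle e_1,v_0\rangle\langle e_2,w_0\rangle\big)_+\,d\omega_{12}.
$$

It is at most $\Omega:=\omega_{12}(\Gamma_{12})$.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, there are $v_0,w_0$ with $\tau>0$. For any such pair,*

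$$
\liminf_{n\to\infty}\ \mathbb P\Big(\mathrm{IP}_n-\mathrm{LP}_n\ge\frac\tau4\,n^{-2/d}\Big)\ \ge\ c_0\,\tau^2(\tau/\Omega)^{2d}.
$$

*The constant $c_0>0$ depends only on $k$, $d$ and numbers $\kappa,K>0$ such that $\kappa I\preceq M\preceq KI$, $\Omega\le K$, and $\kappa\le f\le K$ near the centers.*

**Corollary 4.1.** *Let $\mu$ be the equal-weight mixture of the uniform laws on the balls $B(m_a,1)$, $a\le k$. Let $m^0$ be any tuple with pairwise distances at least $2$. If $m$ is sufficiently close to $m^0$ and $\min_{a\ne b}|m_a-m_b|<2$, then $\liminf_n\mathbb P(\mathrm{LP}_n<\mathrm{IP}_n)>0$.*

### 4.5 Gaussian Mixtures

Let $\mu=\frac1k\sum_aN(m_a,I_d)$ and $\Delta:=\min_{a\ne b}|m_a-m_b|=|m_1-m_2|$. In this subsection, $\Delta_0,C,\kappa,K$ depend only on $k$ and $d$.

**Lemma 4.3.** *For $\Delta\ge\Delta_0$, Assumptions 4.1–4.3 hold, with constants $\kappa,K$ as in Theorem 4.1, and $|c_a^*-m_a|\le1$ for all $a$. With $\eta:=e^{-\Delta^2/8+C\Delta}$ and suitable $v_0,w_0$,*

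$$
\mu\{\operatorname{gap}\le t\}\le\eta t\quad(0\le t\le8),\qquad \Omega\le\eta,\qquad \tau\ge e^{-\Delta^2/8-C\Delta}.
$$

**Lemma 4.4.** *For $\Delta\ge\Delta_0$, with probability tending to one, every optimal $y$ in (1) gives mass exactly one to each ball $B(m_a,1)$.*

**Theorem 4.2.** *For $\Delta\ge\Delta_0$,*

$$
e^{-\Delta^2/4-C\Delta}\le\liminf_{n\to\infty}\mathbb P(\mathrm{LP}_n<\mathrm{IP}_n)\le\limsup_{n\to\infty}\mathbb P(\mathrm{LP}_n<\mathrm{IP}_n)\le e^{-\Delta^2/4+C\Delta}.
$$

### 4.6 A Single Gaussian

A rotation-invariant law violates Assumption 4.2, so it needs a separate argument.

**Theorem 4.3.** *There is an absolute constant $d_0$ with the following property. Let $\mu=N(0,I_d)$, and suppose that either $k,d\ge3$, or $k=2$ and $d\ge d_0$. Then there is $\gamma=\gamma(k,d)>0$ such that $\liminf_n(\mathrm{IP}_n-\mathrm{LP}_n)\ge\gamma$ almost surely.*

### 4.7 Discussion

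**Tightness Versus Recovery.** Recovering every label of a Gaussian mixture requires $\Delta$ of order $\sqrt{\log n}$. By Theorem 4.2, the separation needed for tightness with limiting probability $1-\delta$ is $(2+o(1))\sqrt{\log(1/\delta)}$ as $\delta\to0$. At that separation, a positive fraction of the points is mislabeled.

**Small Gaps.** In Theorem 4.1, the gap we exhibit has order $n^{-2/d}$. For $k=2$ in Theorem 4.3, our improving direction has slope about $(\pi-3)\pi^{-2}d^{-3/2}$. Both effects are small, which is compatible with the frequent integrality seen in experiments.

**Scope.** The results are asymptotic in $n$, and we do not compute $\Delta_0$ or $d_0$. For a single Gaussian, the case $d=2$ and the case $k=2$, $d<d_0$ remain undecided.

# Appendix

## A Omitted Proofs

### A.1 Preliminaries

The proofs use four technical observations.

**(a) Thresholds.** Call $\alpha$ a *threshold* for $(x,y)$ if

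$$
y\{c:|x-c|<\alpha\}\le1\le y\{c:|x-c|\le\alpha\}.
$$

Writing $|x-c|=\alpha-(\alpha-|x-c|)$ shows that, for every $\alpha$,

$$
\phi(x,y)\ge\alpha-\int(\alpha-|x-c|)_+\,dy(c), \tag{3}
$$

with equality at a threshold. For a tuple, equality holds exactly when $d_1(x)\le\alpha\le d_2(x)$. If $\alpha$ is a threshold for $(x,y')$, it follows that

$$
\phi(x,y)-\phi(x,y')\ge\int(\alpha-|x-c|)_+\,d(y'-y)(c). \tag{4}
$$

**(b) Consistency.** The function $\phi(\cdot,y)$ is $1$-Lipschitz. Hence $\sup_y|\Phi_n(y)-\Phi(y)|$ is at most the Wasserstein distance $W_1(\mu_n,\mu)$, which tends to zero almost surely.

Optimal tuples exist, and fewer than $k$ distinct centers cost strictly more than $\Phi^*$ (Graf and Luschgy, 2000, Section 4). So no center of a minimizing sequence escapes to infinity, and tuples whose cost tends to $\Phi^*$ approach the set of optimal tuples. At an optimal tuple, stationarity gives $Pg=0$.

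**(c) The Norm.** For $z\ne0$ and $u\ne z$,

$$
0\le|z-u|-|z|+\Big\langle\frac z{|z|},u\Big\rangle\le\frac{|u|^2}{2|z|},
\qquad
\Big|\frac{z-u}{|z-u|}-\frac z{|z|}\Big|\le\frac{2|u|}{|z|}.
$$

Since $d\ge2$ and $f$ is bounded, $\sup_cP|\cdot-c|^{-1}<\infty$.

**(d) Quadratic Growth.** Let $\psi_u(x)$ be $1$-Lipschitz in $u\in\mathbb R^p$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives

$$
\mathbb E\sup_{|u|\le r}|(P_n-P)(\psi_u-\psi_0)|\le C_p\,r/\sqrt n.
$$

Suppose that $P(\psi_u-\psi_0)\ge2\lambda|u|^2$ for $|u|\le r_0$. Apply Markov's inequality on the shells $2^jR\varepsilon\le|u|\le2^{j+1}R\varepsilon$, and use $\varepsilon\sqrt n\ge1$. With probability at least $1-4C_p/(\lambda R)$,

$$
P_n(\psi_u-\psi_0)\ge\lambda|u|^2\qquad\text{for all }R\varepsilon\le|u|\le r_0.
$$

### A.2 Analysis of the Local Model

**Proof of Lemma 4.1.** It suffices to treat perturbations $tu^t$ with $t\downarrow0$ and $u^t\to u$. For $x\in V_a$, write

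$$
\phi(x,c+tu^t)=|x-c_a-tu_a^t|-\psi_t(x).
$$

By (c) and dominated convergence, the first term produces the linear term and the first sum in (2). The correction satisfies

$$
0\le\psi_t\le2t|u^t|\,\mathbf 1\{\operatorname{gap}\le2t|u^t|\}.
$$

Consider the region where the two nearest centers are $c_a$ and $c_b$. Write $x=z+tsN$, where $z$ lies on their bisector and $N$ is its unit normal towards $c_b$. Then

$$
t|s|=\frac{\operatorname{gap}(x)\,(d_1(x)+d_2(x))}{2|c_a-c_b|}. \tag{5}
$$

For small $t$, the condition $\operatorname{gap}=O(t)$ therefore forces $|s|\le C(1+|z|)$ and $f(x)\le C(1+|z|)^{-d-2}$. These bounds give an integrable envelope in $(z,s)$.

Points $z$ outside the facet contribute nothing in the limit, and the relative boundary of the facet is null. For $z$ in its relative interior, put $\beta=|e_a(z)-e_b(z)|$ and $D=\langle e_b(z),u_b\rangle-\langle e_a(z),u_a\rangle$. Since $|x-c_a|-|x-c_b|=ts\beta+o(t)$,

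$$
\psi_t(x)/t\ \longrightarrow\ (s\beta+D)_+\mathbf 1\{s<0\}+(-s\beta-D)_+\mathbf 1\{s>0\}.
$$

The integral of this limit over $s$ is $D^2/(2\beta)$, which gives the second sum in (2).

The same substitution applies to $\mathbf 1\{\operatorname{gap}\le t\}$, whose limit is $\mathbf 1\{|s|\beta\le1\}$. This proves the last two claims. ∎

**Proof of Lemma 4.2.** Let

$$
r_u:=\big(\phi(\cdot,c+\varepsilon u)-\phi(\cdot,c)-\varepsilon\langle g,u\rangle\big)\mathbf 1_A.
$$

For fixed $u$, the ratio $r_u/\varepsilon$ is bounded and tends to zero almost everywhere. Hence $\operatorname{Var}(\varepsilon^{-2}P_nr_u)=o(1)/(n\varepsilon^2)\to0$. With Lemma 4.1, this gives convergence at each $u$.

By (c), the map $u\mapsto\varepsilon^{-2}P_nr_u$ is Lipschitz on $|u|\le R$, with constant at most

$$
2R\,P_n(1/d_1)+2\varepsilon^{-1}\mu_n\{\operatorname{gap}\le2R\varepsilon\}.
$$

This quantity has bounded expectation, so a finite net makes the convergence uniform. ∎

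### A.3 Analysis of General Overlapping Models

**Proof of Theorem 4.1.**

**1. Existence of disagreement.** Let $z_0\in\Gamma_{12}$ be the point from Assumption 4.3. Choose $v_0\perp z_0-c_1^*$ and $w_0=e_2(z_0)$. The vector $v_0$ is not normal to the bisector, because $c_1^*$ does not lie on the bisector. Thus $\langle e_1,v_0\rangle$ takes both signs on the facet near $z_0$, while $\langle e_2,w_0\rangle>0$ there. This gives $\tau>0$.

Now fix any pair with $\tau>0$, and let

$$
U:=\{x:\langle x-c_1^*,v_0\rangle\langle x-c_2^*,w_0\rangle>0\}.
$$

The boundary of $U$ lies in two hyperplanes. Neither contains $\Gamma_{12}$, but one could contain another facet. In that case, we remove from $U$ a thin slab around that hyperplane. The slab can be chosen so that $\partial U$ is null on every facet and the removed part of $\Gamma_{12}$ has $\omega_{12}$-measure at most $\tau/8$. Lemma 4.2 then applies to both $U$ and $U^c$.

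Put

$$
J^A(v,w):=v^\top M^A_{12}w=\int_{\Gamma_{12}\cap A}\langle e_1,v\rangle\langle e_2,w\rangle\,d\omega_{12},
\qquad\theta:=\frac{\tau}{8\Omega}.
$$

Moving each of $v_0,w_0$ by at most $\theta$ changes $J^A$ by at most $3\Omega\theta$. Therefore

$$
J^U(v,w)\ge\tau/2,\qquad J^{U^c}(v,w)\le-\tau/2
\qquad\text{whenever }|v-v_0|,\,|w-w_0|\le\theta. \tag{6}
$$

**2. A local pattern.** Define

$$
R_0:=\frac{2+\sqrt k}{\kappa}+2,\qquad q_0:=2R_0+\frac{KR_0^2}{2}.
$$

Choose $R>R_0$ such that $\kappa s^2/2-2s\ge q_0+1$ for all $s\ge R$, and let $\mathcal B:=\bigcup_aB(c_a^*,R\varepsilon)$.

Condition on a specified set of $k+2$ sample points falling in $\mathcal B$ and all others falling outside it. Let $\hat\zeta:=(n\varepsilon)^{-1}\sum_{X_i\notin\mathcal B}g(X_i)$. Then $|\hat\zeta-\zeta|=o(1)$. Since $Pg=0$ and $\mu(\mathcal B)=O(1/n)$, we have $\mathbb E|\hat\zeta|^2\le1+o(1)$. So $|\hat\zeta|\le2$ with probability at least $1/2$ for large $n$.

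Given such outside points, define $q(u):=\langle\hat\zeta,u\rangle+\frac12u^\top Mu$. In the coordinates $(X_i-c_a^*)/\varepsilon$, require the inside points to be

$$
\bar u_1\pm v,\qquad\bar u_2\pm w,\qquad\bar u_3,\dots,\bar u_k.
$$

Here $v,w$ are as in (6), and $\xi:=\nabla q(\bar u)$ must satisfy

$$
\max_a|\xi_a|\le1,\qquad|\langle\xi_1,v\rangle|\le\tau/4,\qquad|\langle\xi_2,w\rangle|\le\tau/4.
$$

The four tuples $u^{\sigma\sigma'}:=(\bar u_1+\sigma v,\bar u_2+\sigma'w,\bar u_3,\dots,\bar u_k)$, with $\sigma,\sigma'=\pm1$, have norm at most $R_0$. Hence $q\le q_0$ at each of them.

The map $\bar u\mapsto\xi$ is an affine bijection with determinant at most $K^{kd}$. The admissible positions therefore have Lebesgue measure at least $c\,\theta^{2d}\tau^2$, where $c=c(k,d,K)>0$. Different ordered choices of the inside points give disjoint events. The pattern thus has probability at least

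$$
\frac{n!}{(n-k-2)!}\,(\kappa/n)^{k+2}\,(1-\mu(\mathcal B))^{n}\cdot\tfrac12\,c\,\theta^{2d}\tau^2
\ \ge\ c_0\,\tau^2(\tau/\Omega)^{2d}
$$

for large $n$. Here we used $n\mu(\mathcal B)\le kK\operatorname{vol}B(0,R)$.

**3. The integral optimum.** Fix $R'>R$ with $\kappa R'^2/8\ge q_0+1$. By Lemma 4.1, $\Phi(c^*+u)-\Phi^*\ge\kappa|u|^2/4$ on some ball $|u|\le r_0$. By (b), with probability tending to one, the optimal sample tuple lies in this ball after relabeling. Write it as $c^*+\varepsilon u$.

On the pattern event, every sample tuple in this ball other than the four above has $|u|>R$. Lemma 4.2 excludes $R<|u|\le R'$, and (d) excludes $|u|>R'$. Up to an event of probability $O(1/R')+o(1)$, the optimum is therefore one of the four tuples.

Let $\bar q$ be the average of their $q$-values. We have

$$
q(u^{\sigma\sigma'})=\bar q+\sigma\langle\xi_1,v\rangle+\sigma'\langle\xi_2,w\rangle+\sigma\sigma'(J^U+J^{U^c}).
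$$

Consequently,

$$
\varepsilon^{-2}\big(\mathrm{IP}_n-\Phi_n(c^*)\big)\ge\bar q-\tau/2-|J^U+J^{U^c}|-o_{\mathbb P}(1).
$$

**4. The fractional solution.** Give weight $1/2$ to the first four inside points and weight one to the other inside points. This measure is the average of the two tuples with $\sigma\sigma'=-1$. It is also the average of the two tuples with $\sigma\sigma'=1$.

Apply the convexity of $\phi$ with the first decomposition on $U$ and with the second on $U^c$. Lemma 4.2 gives

$$
\varepsilon^{-2}\big(\mathrm{LP}_n-\Phi_n(c^*)\big)\le\bar q-J^U+J^{U^c}+o_{\mathbb P}(1).
$$

The linear terms combine correctly because both decompositions have mean $\bar u$ and $\zeta^U+\zeta^{U^c}=\zeta$.

By (6), the two bounds differ by

$$
2\min(J^U,-J^{U^c})-\tau/2-o_{\mathbb P}(1)\ \ge\ \tau/2-o_{\mathbb P}(1).
$$

Let $n\to\infty$ and then $R'\to\infty$. ∎

**Proof of Corollary 4.1.** First take $m=m^0$. Applying (3) with $\alpha=1$ gives

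$$
\Phi(c)\ge1-\sum_aP(1-|\cdot-c_a|)_+,
$$

with equality at $c=m^0$. Each summand is maximal exactly when $B(c_a,1)$ lies in the support. The balls meet only at points of tangency, so this forces $c_a$ to be one of their centers. Optimal centers are distinct, and hence $m^0$ is the unique optimum.

As $m\to m^0$, the cost converges uniformly, so all optimal tuples approach $m^0$. Consider $c$ and $m$ in a small neighborhood of $m^0$. The first sum in (2) is uniformly positive definite there. A facet can meet the support only near the midpoint of its two centers, in a set whose area tends to zero as the neighborhood shrinks. Thus $M\succ0$ throughout a small convex neighborhood.

This implies uniqueness. If there were two minimizers, the maximum of $\Phi$ on the segment joining them would be attained at an interior point, contradicting Lemma 4.1 with $M\succ0$. The discontinuities of $f$ lie on spheres, which are null on every facet. So Assumption 4.2 holds.

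Finally, two intersecting open balls form a connected open set that contains two of the optimal centers. Faces of codimension at least two cannot disconnect this set, so it meets the relative interior of a facet. This gives Assumption 4.3, and Theorem 4.1 applies. ∎

### A.4 Analysis of Gaussian Mixtures

Write $X=m_l+Z$, where $l$ is uniform and $Z\sim N(0,I_d)$. In this subsection, constants depend only on $k$ and $d$.

**Proof of Lemma 4.3.**

**1. Location.** We have $\Phi^*\le\mathbb E|Z|$. If some mean has no center within $T:=(k+2)\mathbb E|Z|$, the cost is at least $(T-\mathbb E|Z|)/k>\mathbb E|Z|$. For large $\Delta$, an optimal tuple therefore has exactly one center within $T$ of each mean. Uniformly over such tuples,

$$
\Phi(c)=\frac1k\sum_a\mathbb E|Z-(c_a-m_a)|+o(1)\qquad(\Delta\to\infty).
$$

Hence all optima lie in $\mathcal N:=\prod_aB(m_a,1)$, after relabeling.

**2. Mass near the facets.** Fix $c\in\mathcal N$ and $t\le8$. We have $d_1(X)\le|Z|+1$ and $d_1+d_2\ge\Delta-2$. So $\operatorname{gap}(X)\le t$ implies $|Z|\ge\Delta/2-6$. By (5), it also implies that $X$ is within $t|Z|$ of a bisector. Summing over the shells $j\le|Z|<j+1$ gives

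$$
\mu\{\operatorname{gap}\le t\}\le Ct\sum_{j\ge\Delta/2-7}(j+1)^de^{-j^2/2}\le\eta t.
$$

Lemma 4.1 then yields $2\sum_{a<b}\omega_{ab}(\Gamma_{ab})\le\eta$.

**3. Curvature.** Each $V_a$ contains $B(c_a,3)$, where $f$ is bounded below by a constant. The first sum in (2) therefore lies between two positive constant multiples of $|u|^2$. The second sum is at most $\eta|u|^2$. This gives $\kappa I\preceq M\preceq KI$ on $\mathcal N$, and uniqueness follows as in Corollary 4.1.

**4. Disagreement.** Every other mean is at distance at least $\sqrt3\Delta/2$ from $(m_1+m_2)/2$. For large $\Delta$, the facet $\Gamma_{12}$ thus contains the unit disc in the bisector around $(c_1^*+c_2^*)/2$. On this disc, $f\ge c\,e^{-(\Delta/2+2)^2/2}$.

Take $w_0$ parallel to $c_1^*-c_2^*$ and $v_0\perp w_0$. The product $\langle e_1,v_0\rangle\langle e_2,w_0\rangle$ exceeds $c/\Delta$ on a fixed fraction of the disc, and it is below $-c/\Delta$ on the reflected fraction. This proves the bound on $\tau$. ∎

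**Proof of Lemma 4.4.** Let $y$ be feasible. Let $y^a$ be its restriction to $B(m_a,1)$, scaled down to mass one if its mass is larger. Let $\delta_a$ be one minus the mass of $y^a$.

The remainder $y^0:=y-\sum_ay^a$ has mass $\sum_a\delta_a$, and it charges $B(m_a,1)$ only if $\delta_a=0$. We show that $y^0\ne0$ contradicts optimality.

Let $p_a$ be the sample point nearest to $m_a$, so that $p_a\to m_a$ in probability. Set

$$
y':=\sum_a\big(y^a+\delta_a[p_a]\big).
$$

Fix a large constant $L\ge1$ and take $\Delta_0\ge9L$. For $x\in B(m_a,L)$, every number in $[L+1,\Delta-L-1]$ is a threshold for $(x,y')$. On this ball, choose

$$
\alpha(x)=\alpha_a:=\begin{cases}3L&\text{if }\delta_a>0,\\2L&\text{if }\delta_a=0.\end{cases}
$$

Elsewhere choose the smallest threshold. With $W(c):=P_n(\alpha-|\cdot-c|)_+$, inequality (4) gives

$$
\Phi_n(y)-\Phi_n(y')\ge\sum_a\delta_aW(p_a)-\int W\,dy^0. \tag{7}
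$$

Define $h_\alpha(s):=\mathbb E[(\alpha-|Z-s|)_+\mathbf 1\{|Z|\le L\}]$. A sample point with $|Z|>L$ has $\alpha\le3|Z|$. For the other points, use the uniform law of large numbers for Lipschitz families over a compact parameter set. Uniformly in $c$ and $y$, we obtain

$$
\Big|W(c)-\frac1k\sum_ah_{\alpha_a}(c-m_a)\Big|\le3\,\mathbb E\big[|Z|\mathbf 1\{|Z|>L\}\big]+o_{\mathbb P}(1).
$$

At most one term in the sum is nonzero.

Let $\gamma_0:=\mathbb E|Z-e|-\mathbb E|Z|>0$, where $e$ is a unit vector. The quantity $\mathbb E\min(|Z-s|,3L)$ is nondecreasing in $|s|$. Therefore, as $L\to\infty$,

$$
h_{3L}(0)-\sup_{|s|\ge1}h_{3L}(s)\ge\gamma_0-o(1),
\qquad
h_{3L}(0)-\sup_sh_{2L}(s)\to\infty.
$$

Fix $L$ sufficiently large. With probability tending to one, $W(p_a)\ge W(c)+\gamma_0/(2k)$ whenever $\delta_a>0$ and $c\in\operatorname{supp}y^0$. The right side of (7) is then positive unless $y^0=0$. ∎

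**Proof of Theorem 4.2.** The lower bound follows from Theorem 4.1 and Lemma 4.3. We prove the upper bound.

**1. A good event.** Use the cells of $c^*$ to define

$$
T_a(u):=\varepsilon^{-2}P_n\big[(|\cdot-c_a^*-\varepsilon u|-|\cdot-c_a^*|)\mathbf 1_{V_a}\big],\qquad u\in\mathbb R^d.
$$

By Lemma 4.2 with one center, $T_a=q_a+o_{\mathbb P}(1)$ on bounded sets, where

$$
q_a(u):=\langle\zeta_a,u\rangle+\tfrac12u^\top H_au.
$$

Here $H_a$ is the matrix of the $a$-th term of the first sum in (2). After adjusting the constants, $\kappa I\preceq H_a\preceq KI$. Likewise, $c\mapsto P[|\cdot-c|\mathbf 1_{V_a}]$ is $\kappa$-strongly convex on $B(c_a^*,2)$, and its minimizer is $c_a^*$.

Put $S:=\Delta^2$ and fix a large $R'$. Consider the following conditions.

1. The conclusion of Lemma 4.4 holds.
2. We have $|\zeta|\le S$, and each ball $B(c_a^*,S\varepsilon)$ contains a sample point.
3. We have $\mu_n\{\operatorname{gap}\le t\}\le4\eta t$ for all $t\in[\varepsilon,4]$.
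4. We have $|T_a-q_a|\le\eta$ for $|u|\le R'$, and $T_a(u)\ge\kappa|u|^2/4$ for $R'\le|u|\le2/\varepsilon$.

Condition 2 fails with probability at most $Ce^{-cS^2}$, by Hoeffding's inequality and the lower bound on $f$. Condition 3 fails with probability $O(1/(n\eta\varepsilon))$, by Chebyshev's inequality at dyadic values of $t$. Condition 4 fails with probability $C/R'+o(1)$, by Lemma 4.2 and (d). Assume that all four hold.

**2. Every support point is nearly best in its cell.** Write an optimal solution as $y=\sum_a\nu_a$, where $\nu_a$ is a probability measure on $B(c_a^*,2)$. Let $\rho$ be the least number that is at least $S\varepsilon$ and satisfies $\operatorname{supp}\nu_a\subset B(c_a^*,\rho)$ for all $a$.

Take a support point $c=c_a^*+\varepsilon u$ of $\nu_a$ and any sample point $c'=c_a^*+\varepsilon u'$ in $B(c_a^*,\rho)$. Move the mass at $c$ to $c'$, and call the result $y'$. Optimality of $y$ and (4) imply

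$$
P_n\big[(\alpha-|\cdot-c'|)_+-(\alpha-|\cdot-c|)_+\big]\le0
$$

for any choice of thresholds $\alpha(x)$ for $(x,y')$.

Where $\operatorname{gap}>2\rho$, we may take $\alpha=d_1+\rho$. The bracket then equals $(|x-c|-|x-c'|)\mathbf 1_{V_a}(x)$. Elsewhere it differs from this expression by at most $2|c-c'|\le4\rho$. With $s:=\rho/\varepsilon$, condition 3 gives

$$
T_a(u)-T_a(u')\le32\eta s^2. \tag{8}
$$

If $s>S$, apply (8) with $|u|=s$ and $|u'|\le S$. Conditions 2 and 4 yield

$$
\kappa s^2/4-Ss-CS^2\le32\eta s^2.
$$

For large $\Delta$, this forces $s\le CS$. Take $R'\ge CS$. By (8), any two support points of the same $\nu_a$ satisfy

$$
|u|,|u'|\le CS,\qquad|q_a(u)-q_a(u')|\le C\eta S^2. \tag{9}
$$

**3. A failure needs two ties.** Suppose that all the $\nu_a$, except possibly one measure $\nu$, are point masses. Let $D(x)$ be the distance from $x$ to those $k-1$ points. Then

$$
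\phi(x,y)=\int\min\{|x-c|,D(x)\}\,d\nu(c).
$$

Thus $\mathrm{LP}_n$ is an average of costs of integral solutions, and the relaxation is tight. On the good event, a failure therefore requires pairs of distinct sample points satisfying (9) at two different centers.

We bound the expected number of such quadruples. Deleting four points changes $\zeta$ by $o(1)$. We may therefore condition on the remaining points and treat each $q_a$ as fixed, with $|\zeta_a|\le2S$ and a larger constant in (9).

The sublevel set $\{q_a\le\min q_a+h\}$ has volume proportional to $h^{d/2}$, and only $h\le CS^2$ is relevant. For fixed $u'$, the set of $u$ satisfying (9) consequently has volume at most $CS^{d-2}\cdot\eta S^2$. The set of pairs has volume at most $CS^{2d}\eta$. The expected number of quadruples is then at most

$$
Cn^4\varepsilon^{4d}(S^{2d}\eta)^2=CS^{4d}\eta^2.
$$

Letting $n\to\infty$ and then $R'\to\infty$, we conclude that

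$$
\limsup_n\mathbb P(\mathrm{LP}_n<\mathrm{IP}_n)\le C\Delta^{8d}\eta^2+Ce^{-c\Delta^4}\le e^{-\Delta^2/4+C'\Delta}.\qquad∎
$$

### A.5 Analysis of a Single Gaussian

**Proof of Theorem 4.3.** It suffices to find a compactly supported $y$ of mass $k$ with $\Phi(y)<\Phi^*$. Indeed, the sample becomes dense in every compact set. Moving the mass of $y$ to the nearest sample points changes its cost by $o(1)$, and (b) then gives the claim.

Suppose, for a contradiction, that no such $y$ exists, and let $c$ be an optimal tuple.

**1. Averaging over rotations.** Let $O$ be a uniformly random rotation, and put $y:=\mathbb E\sum_a[Oc_a]$. A threshold for $(x,y)$ can be chosen as a function $\alpha(t)$ of $t=|x|$. By (3),

$$
\phi(x,y)=\mathbb E\Big[\alpha(t)-\sum_a(\alpha(t)-|x-Oc_a|)_+\Big]\le\mathbb E\,\phi(x,Oc).
$$

The right side integrates to $\Phi^*$, so equality holds almost everywhere. By continuity, for almost every $t$,

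$$
d_1(x)\le\alpha(t)\le d_2(x)\qquad\text{for all }|x|=t. \tag{10}
$$

Fix a large $t$ satisfying (10). At least $\min(k,3)$ cells are unbounded: those of the extreme centers, or all cells if the centers are collinear. Their interiors meet the sphere of radius $t$.

**2. No center is at the origin when $\alpha(t)\ge t$.** Suppose otherwise. Then (10) says that the half-spaces $\mathcal U_a:=\{x:|x-c_a|<|x|\}$, for $c_a\ne0$, are pairwise disjoint on the sphere. For large $t$, this forces their normals to be pairwise opposite, so $k\le3$.

If $k=2$, the cell of the origin is the complement of one such half-space. Then $Pg\ne0$, a contradiction.

If $k=3$, the other centers are $r_1e$ and $-r_2e$, where $e$ is a unit vector and $r_1,r_2>0$. Rotate both by an angle $\theta$ towards a unit vector $e'\perp e$. The saving that each center alone provides over the origin is unchanged, by rotation invariance. The two rotated half-spaces intersect only where

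$$
\langle x,e'\rangle\ge\frac{r_1+r_2}{4\sin\theta}.
$$

This event has probability $o(\theta^2)$, so the cost rises by $o(\theta^2)$.

Meanwhile, $\mathbb E[(X/|X|)\mathbf 1_{\mathcal U_a}]=b_a\,c_a/|c_a|$, with $b_a>0$ independent of $\theta$. Now move the center at the origin to $-se'$. By (c), the new cost is at most

$$
\Phi^*-s(b_1+b_2)\sin\theta+Cs^2+o(\theta^2).
$$

Taking $s$ to be a small multiple of $\theta$ contradicts optimality.

**3. There are exactly two centers.** By Step 2 and (10), the sphere is covered by the closed caps $\{|x-c_a|\le\alpha(t)\}$ with $c_a\ne0$, and the corresponding open caps are disjoint. Each open cap lies in its own cell, and together they are dense. So at least $\min(k,3)$ open caps are nonempty.

Since $d\ge3$, the boundary of one of them has infinitely many points. Each such point lies in the closure of another open cap. Two disjoint open caps whose closures share more than one point are complementary. Hence $k=2$, and

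$$
c=(r_1e,-r_2e),\qquad r_1,r_2>0,\quad|e|=1.
$$

This completes the proof for $k\ge3$. For $k=2$, we derive a contradiction as $d\to\infty$.

**4. The two radii.** Put $\xi:=\langle X,e\rangle$, $\rho:=|X-\xi e|$ and $b:=(r_1-r_2)/2$. Let $\chi:=r_1$ if $\xi>b$, and $\chi:=-r_2$ otherwise. The distance to the nearest center is $D:=(\rho^2+(\xi-\chi)^2)^{1/2}$. Stationarity gives

$$
\mathbb E\Big[\frac{\xi-\chi}{D}\mathbf 1\{\xi>b\}\Big]=\mathbb E\Big[\frac{\xi-\chi}{D}\mathbf 1\{\xi\le b\}\Big]=0. \tag{11}
$$

So $r_1$ and $-r_2$ are weighted means of $\xi$ on the two half-lines, with weight $\mathbb E[1/D\mid\xi]$.

Uniformly in $s$, we have $\mathbb E(\rho^2+s^2)^{-1/2}=(1+o(1))(d+s^2)^{-1/2}$, because $\sqrt{(d+s^2)/(\rho^2+s^2)}$ lies between $1$ and $\sqrt d/\rho$. The logarithm of $(d+s^2)^{-1/2}$ is $1/(2\sqrt d)$-Lipschitz in $s$. A standard normal conditioned on a half-line is $1$-strongly log-concave, so it has uniformly subgaussian tails about its mean. The weights therefore move each mean by $o(1)$:

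$$
r_1=\lambda(b)+o(1),\qquad r_2=\lambda(-b)+o(1),\qquad\lambda(b):=\mathbb E[\xi\mid\xi>b].
$$

The inverse Mills ratio satisfies $0<\lambda'<1$. Hence $2b-\lambda(b)+\lambda(-b)$ is strictly increasing and vanishes at zero. Its value at our $b$ is $o(1)$. Thus $b\to0$, and both radii tend to $r:=\sqrt{2/\pi}$.

**5. Opening the origin fractionally.** Let $y_\delta:=(1-\delta)y+2\delta[0]$. Assign a point $x$ mass $1-\delta$ according to the law of its nearest center in $Oc$, and mass $2\delta$ to the origin. Then discard the farthest $\delta$ of mass from the first part. Dominated convergence gives

$$
\limsup_{\delta\downarrow0}\frac{\Phi(y_\delta)-\Phi^*}{\delta}\le\mathbb E\Big[2|X|-D-\max_{|x|=|X|}d_1(x)\Big].
$$

When $|X|\ge|b|$, a point on the bisector shows that the maximum is at least $(|X|^2+r_1r_2)^{1/2}$. The event $|X|<|b|$ has exponentially small probability in $d$, and the integrands are bounded on it. It therefore suffices to prove

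$$
E_d:=\mathbb E\big[(|X|^2+r_1r_2)^{1/2}+D-2|X|\big]=\Big(\frac{\pi-3}{\pi^2}+o(1)\Big)d^{-3/2}. \tag{12}
$$

Let $Y:=|X|^2-D^2=2\chi\xi-\chi^2$, and expand both square roots around $D^2$. All radicands are at least $\rho^2$. Also, $\rho$ is independent of $\xi$ and $\mathbb E\rho^{-5}=O(d^{-5/2})$. Hence

$$
E_d=\mathbb E\frac{r_1r_2-Y}{2D}+\mathbb E\frac{2Y^2-(Y+r_1r_2)^2}{8D^3}+O(d^{-5/2}).
$$

We have $r_1r_2-Y=(r_2-r_1)\chi-2\chi(\xi-\chi)$. By (11) and $\mathbb E[\xi/|X|]=0$, the first term equals

$$
\frac{r_2-r_1}{2}\,\mathbb E\Big[\xi\Big(\frac1D-\frac1{|X|}\Big)\Big].
$$

This is $o(d^{-3/2})$, since $\big|1/D-1/|X|\big|\le|Y|/(2\rho^3)$ and $r_2-r_1\to0$.

In the second term, $Y$ converges in every moment to $2r|\xi|-r^2$. This limit has mean $r^2$ and second moment $4r^2-3r^4$. After multiplication by $d^{3/2}$, the second term thus tends to

$$
\frac{4r^2-6r^4}{8}=\frac{\pi-3}{\pi^2}>0.
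$$

This proves (12). For all sufficiently large $d$ and small $\delta$, we obtain $\Phi(y_\delta)<\Phi^*$, which is the required contradiction. ∎
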